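# How Much Wavelength Conversion Is Enough? Capacity and Lexicographic Fairness in WDM Networks with Fixed Routes

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We consider networks of optical cross-connects with $\Lambda$ wavelengths per fiber and limited wavelength conversion at every node, and ask how much conversion is needed to match full conversion. Routes are fixed, lightpaths are known in advance, and transmitters are tunable. For the ordered-interval and circular rules we determine the answer up to constant factors. For $0\le s\le\Lambda-2$, the conversion range needed to carry every set of lightpaths of load $\Lambda-s$, in every network, is $\Theta(\min\{\Lambda^{1/3},\sqrt{\Lambda/s}\})$. Thus range $d$ wastes a $\Theta(1/d^2)$ fraction of the spectrum in the worst case, until $d$ reaches order $\Lambda^{1/3}$ and the waste disappears. The upper bound is existential and uses the recent proof of the Komlós conjecture. If the rule may be designed freely, we show that an absolute constant conversion degree matches full conversion exactly in every network, with a polynomial-time assignment algorithm. Under such a rule the lexicographically optimal allocations are exactly those of full conversion.

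## I. INTRODUCTION

A wavelength division multiplexing (WDM) network carries lightpaths over fibers joined by optical cross-connects (OXCs). Lightpaths that share a fiber need different wavelengths on it. Under full conversion an OXC can change any wavelength into any other. A set of lightpaths can then be carried exactly when its *load*, the largest number of lightpaths on a fiber, is at most the number $\Lambda$ of wavelengths. Practical converters reach only a few outgoing wavelengths from each incoming one, usually its neighbors in the spectrum.

Mohanty and Bhuyan [1] studied fairness among sessions under this restriction. For one OXC and any conversion rule, they compute a lexicographically optimal allocation (LEX) and a worst-case fair refinement of it (W-LEX) in polynomial time. Their contrasts between full and limited conversion, and between systematic and arbitrary rules, raise a design question. How much worse is the best allocation because conversion is limited, and which converters remove the loss? In a network this cannot be settled one OXC at a time, since each choice of wavelength constrains the rest of the route.

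Studies of random traffic suggest that a small range recovers most of the benefit of full conversion [2], [3]. Worst-case guarantees have been more restricted. Without conversion, the number of wavelengths needed is not bounded by any function of the load (see [4]). Ramaswami and Sasaki [5] showed that very limited conversion supports load $\Lambda$ in rings and stars, with extensions to trees and to short routes in general topologies. Gargano [6] and Auletta et al. [7] studied limited conversion in trees, the latter with converters built from Ramanujan graphs and dispersers. We know of no earlier result that matches full conversion with bounded degree for all topologies and route lengths. Nor do we know of a tight bound for range-limited converters in that generality.

We assume that routes are given, that wavelengths are assigned offline, and that every OXC applies the same rule. We also let the first wavelength of a lightpath be chosen freely, whereas [1] takes incoming wavelengths as given. Some such freedom is necessary: if $\Lambda$ lightpaths arrive on the same wavelength and merge into one fiber, that wavelength must be convertible to all others.

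**Our Contributions.** Under these assumptions we prove the following.

1. The range needed to support load $\Lambda-s\ge2$ in every network is $\Theta(\min\{\Lambda^{1/3},\sqrt{\Lambda/s}\})$, for both the ordered-interval and the circular rule (Theorem 4.4). The upper bound does not depend on the size of the network or the lengths of the routes. The lower bound holds in acyclic networks whose OXCs have at most four inputs and two outputs.
2. For every $\Lambda$ there is one rule, of degree bounded by an absolute constant, that supports load $\Lambda$ in every network. The rule and the assignment are computable in deterministic polynomial time (Theorem 5.3).
3. These results determine, up to constant factors, how many wavelengths a limited range can cost a lexicographically optimal allocation (Corollary 6.1).

The upper bound in the first result uses a theorem from a 2026 preprint of Guo, Fang and Lu [8], and we claim no running time for it. The lower bound and the second result do not use [8]. Our constants are very large, so the results describe scaling and are not device specifications.

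## II. BACKGROUND, NOTATION AND PRELIMINARIES

### A. Network model

A network is a finite directed multigraph whose nodes are OXCs and whose arcs are fibers. A *lightpath* is a directed walk that uses no fiber twice. Different lightpaths may have the same route. A *hop* is a pair consisting of a lightpath and one of its fibers. The wavelengths are $[\Lambda]=\{1,\dots,\Lambda\}$.

*Definition 2.1:* A *conversion rule* is an undirected graph on $[\Lambda]$ with a loop at every vertex. Its *degree* is the largest number of neighbors of a wavelength. An *assignment* maps hops to wavelengths so that hops on the same fiber get distinct wavelengths, and consecutive hops of a lightpath get adjacent wavelengths. A set of lightpaths is *feasible* if it has an assignment. A rule *supports load $L$* if, in every network, every set of lightpaths of load at most $L$ is feasible.

The *ordered-interval rule* $I_d$ of range $d$ joins $i$ and $j$ when $|i-j|\le d$. The *circular rule* of range $d$ uses cyclic distance instead. It contains $I_d$, and it is contained in $I_{2d}$ once the wavelengths are renumbered in the order $1,\Lambda,2,\Lambda-1,\dots$. It therefore suffices to analyze $I_d$.

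If hops are read as beads, fibers as colors and wavelengths as thieves, an assignment is a necklace splitting in which only certain thieves may hold neighboring pieces. Such constraints were studied in [9], [10] with a different goal, namely few cuts.

### B. Fairness

*Definition 2.2:* A *session* is a set of requested lightpaths, and different sessions are disjoint. An *allocation* is a feasible subset of all the requests. Its *allocation vector* lists the number of lightpaths granted to each session, in ascending order. As in [1], an allocation is LEX if this vector is lexicographically largest. It is W-LEX if, among LEX allocations, it minimizes the largest number of requests denied to a session.

*Example:* Take a directed triangle with $\Lambda=2$. Each of three sessions requests one lightpath, on a different pair of consecutive fibers. The load is two, so full conversion gives the vector $(1,1,1)$. Every two of the lightpaths share a fiber, so without conversion the best vector is $(0,1,1)$.

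### C. Rounding

*Fact 2.3:* Let $v_1,\dots,v_N\in\mathbb R^m$.

(a) (Beck and Fiala [11].) If all $\|v_i\|_1\le1$, there are signs with $\|\sum_i\pm v_i\|_\infty\le2$. For rational vectors they can be found in deterministic polynomial time.

(b) (Guo, Fang and Lu [8, Theorem 1.1].) If all $\|v_i\|_2\le1$, there are signs with $\|\sum_i\pm v_i\|_\infty<3\sqrt{2\pi}$.

We need a version with more than two choices. It follows by the standard halving argument (compare [12]).

*Lemma 2.4:* Let $X_1,\dots,X_N$ be random vectors in $\mathbb R^m$, and let $t>0$.

(a) Suppose that each $X_a$ is uniform on a given list of rational vectors, that each list length is a power of two, and that $\|X_a\|_1\le t$ always. Then we can find in polynomial time outcomes $x_a$ with $\|\sum_a(x_a-\mathbb EX_a)\|_\infty\le4t$.

(b) If $\|X_a\|_2\le t$ always, there are outcomes $x_a$ with $\|\sum_a(x_a-\mathbb EX_a)\|_\infty\le16t$.

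*Proof:* Suppose first that all $X_a$ are uniform on lists of one length $2^r$. When the lists have length $2^i$, pair the entries within each list and keep one entry of every pair $x,x'$. The sum of the list means changes by $\sum\pm2^{-i}(x-x')$, where the sum is over all pairs and we choose the signs. By Fact 2.3 the change can be kept to $2^{1-i}\kappa t$ in every coordinate, with $\kappa=2$ in (a) and $\kappa=3\sqrt{2\pi}$ in (b). Repeat until single entries remain. The total change is at most $2\kappa t$.

In (a), the lengths can be equalized by repeating entries. In (b), each $\mathbb EX_a$ is approximated arbitrarily well by the mean of $2^r$ outcomes, by the law of large numbers, and $6\sqrt{2\pi}<16$. ■

## III. A SUFFICIENT CONVERSION RANGE

We give each lightpath a random trajectory that drifts slowly through the spectrum. We then fix the random choices from coarse scales to fine ones, without letting any part of a fiber's spectrum become crowded. Successive refinement of this kind goes back to the packet schedules of Leighton, Maggs and Rao [13].

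### A. Balancing functions

Let $1/\delta$ be a positive integer. A *$\delta$-bump* is a function $g:[0,1]\to[-1,1]$ that is $(1/\delta)$-Lipschitz and vanishes outside some interval of length at most $3\delta$.

*Lemma 3.1:* For $a=1,\dots,N$, let $(g_{a,e})_e$ be a random family of $\delta$-bumps indexed by the fibers, of which at most $\ell\ge1$ are nonzero. Suppose that $\mathbb Eg_{a,e}(x)=0$ for all $a,e,x$. Then an outcome can be chosen for each $a$ so that
$$\Big|\sum_ag_{a,e}(x)\Big|\le500\sqrt\ell\qquad\text{for all }e\text{ and }x.$$

*Proof:* Choose $i_0$ with $2^{i_0}\ge N$. Encode a function $g$ linearly by its values $g(k\delta)$ and its weighted increments
$$2^{i/4}\big(g((k+1)2^{-i}\delta)-g(k2^{-i}\delta)\big),\qquad1\le i\le i_0,$$
for all integers $k$ that keep the arguments in $[0,1]$. A bump has at most four nonzero values $g(k\delta)$. At depth $i$ it has at most $4\cdot2^i$ nonzero weighted increments, each of magnitude at most $2^{-3i/4}$. Its code therefore has squared norm at most $4+4\sum_{i\ge1}2^{-i/2}<16$.

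Concatenate the codes over the fibers and apply Lemma 2.4(b) with $t=4\sqrt\ell$. Every coordinate of the code of $G_e=\sum_ag_{a,e}$ is then at most $64\sqrt\ell$ in magnitude. A point of the finest grid is reached from a multiple of $\delta$ by at most one increment of each depth. At such a point,
$$|G_e|\le64\sqrt\ell\sum_{i\ge0}2^{-i/4}\le448\sqrt\ell.$$
Between neighboring grid points, $G_e$ varies by at most $N2^{-i_0}\le1$. ■

### B. Trajectories

*Construction:* Let $u\ge1$ be a power of two. Let $j^*$ be the least $j\ge0$ with $4^{-j}\Lambda\le u^3$. Put $J=j^*+2\log_2u$, so that $4^{-J}\Lambda\le1$. Define the integers
$$\ell_j=\begin{cases}u^2\,8^{\,j^*-j},&0\le j<j^*,\\ u^2\,2^{\,j^*-j},&j^*\le j\le J,\\ 1,&j=J+1,\ J+2.\end{cases}$$
For each lightpath and each *level* $j$, take *anchors* $y_0,y_1,\dots$ that are uniform on $[0,4^{-j}]$. All anchors are independent.

Number the hops of the lightpath from zero. If hop $b$ has number $(k+\alpha)\ell_j$, with $k$ an integer and $0\le\alpha<1$, put
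$$\theta_j(b)=(1-\alpha)y_k+\alpha y_{k+1}\quad(j\ge1),\qquad \theta_0(b)=y_k+\alpha\{y_{k+1}-y_k\}.$$
Here braces denote the fractional part. We say that $b$ *uses* $y_k$ and $y_{k+1}$. Finally put
$$\theta(b)=\sum_{j=0}^{J+2}\theta_j(b),\qquad\varphi(b)=2\operatorname{dist}(\theta(b),\mathbb Z)\in[0,1].$$

The number $\Lambda\varphi(b)$ is the intended wavelength of $b$. At level zero, $y_k$ and $\{y_{k+1}-y_k\}$ are independent and uniform. Hence $\theta(b)$ is uniform modulo one, and $\varphi(b)$ is uniform on $[0,1]$.

From one hop to the next, $\theta_j$ moves by at most $4^{-j}/\ell_j$ modulo one. For $j\le J$ we have $4^{-j}\Lambda/\ell_j\le2^{-|j-j^*|}u$. So for all values of the anchors, consecutive hops $b,b'$ satisfy
$$\Lambda|\varphi(b)-\varphi(b')|\le2(3u+1)\le8u.\tag{1}$$

*Theorem 3.2:* There is an absolute constant $C_0$ such that, for $0\le s<\Lambda$, the rule $I_d$ supports load $\Lambda-s$ whenever
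$$d\ge C_0\min\{\Lambda^{1/3},\sqrt{\Lambda/s}\}.$$
For $s=0$ the second term is read as infinite.

*Proof:* We fix the anchors of levels $0,1,\dots,J$ in this order, and specify $u$ below. Each level takes two rounds, one for the even-numbered anchors and one for the odd-numbered anchors. In a round of level $j$, every hop uses exactly one of the anchors being fixed. Each anchor is used by at most $2\ell_j$ hops. These belong to one lightpath and so lie on distinct fibers.

*The effect of a round.* Throughout a round of level $j$, levels $j+1$ and $j+2$ are still random. From each of $\theta_{j+1}(b)$ and $\theta_{j+2}(b)$, split off a term whose coefficient is at least $1/2$. This writes $\theta(b)=Z+U+U'$ with independent summands. Here $U$ and $U'$ are uniform on intervals of lengths at least $4^{-j}/8$ and $4^{-j}/32$, and the two lengths sum to less than one.

The density of $U+U'$ modulo one is thus a periodic trapezoid $\rho$ of height at most $8\cdot4^j$ and slope at most $256\cdot16^j$. Given the anchors fixed so far, $\varphi(b)$ has density
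$$p_b(x)=\tfrac12\,\mathbb E\big[\rho(x/2-Z)+\rho(-x/2-Z)\big].$$
This density is at most $8\cdot4^j$ and is $(128\cdot16^j)$-Lipschitz. Also, since the levels below $j$ are fixed, $\varphi(b)$ is confined to an interval of length at most $2\sum_{i\ge j}4^{-i}<3\cdot4^{-j}$. For $j=0$ that interval is $[0,1]$.

Let $p_b$ and $F_b$ be the density and distribution function before the round. Let $p_b^y$ and $F_b^y$ be their versions after the anchor used by $b$ is set to $y$. By the bounds above, both
$$\frac{p_b^y-p_b}{256\cdot4^j}\qquad\text{and}\qquad\frac{F_b^y-F_b}{8}\tag{2}$$
are $4^{-j}$-bumps. Both have pointwise mean zero over $y$. So Lemma 3.1 applies to either one, with $\ell=2\ell_j$ and with $a$ ranging over the anchors of the round.

*Levels $j<j^*$.* Apply the lemma to the first expression in (2). For a fiber $e$, the total density $\sum_{b\text{ on }e}p_b$ is initially at most $\Lambda-s$. A round changes it by $O(4^j\sqrt{\ell_j})$ at every point. If such levels exist, then $4^{j^*}<4\Lambda/u^3$, and so
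$$4^j\sqrt{\ell_j}\le\frac{4\Lambda}{u^2}\,2^{-(j^*-j)/2}.$$
The total change is therefore at most $C_1\Lambda/u^2$, for an absolute constant $C_1\ge1$.

We take $u$ to be the least power of two that is at least $\min\{\Lambda^{1/3},\sqrt{C_1\Lambda/s}\}$. Then either $j^*=0$ or $C_1\Lambda/u^2\le s$. In both cases, the total density of every fiber is at most $\Lambda$ when level $j^*$ begins.

*Levels $j^*\le j\le J$.* Apply the lemma to the second expression in (2). Since $\sum_{j=j^*}^J\sqrt{\ell_j}=O(u)$, these rounds together change $\sum_{b\text{ on }e}F_b$ by at most $C_2u$ at every point, where $C_2$ is absolute. Afterwards, the expected number of hops of $e$ with $\varphi(b)$ in an interval $Q$ is at most $\Lambda|Q|+2C_2u$.

Set the anchors of the last two levels to zero. Any other values would move each $\varphi(b)$ by at most $1/\Lambda$. Apply the preceding bound to $Q$ enlarged by $1/\Lambda$ on each side. This gives, for every fiber $e$ and interval $Q$,
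$$\#\{b\text{ on }e:\varphi(b)\in Q\}\le\Lambda|Q|+D,\qquad D=\lceil2C_2u\rceil+2.\tag{3}$$

*Choosing wavelengths.* Put $z(b)=\max\{1,\lceil\Lambda\varphi(b)\rceil\}$, and offer hop $b$ the wavelengths within distance $D$ of $z(b)$. We claim that the hops of each fiber can be matched to distinct offered wavelengths. The offers are intervals. By Hall's theorem, it suffices to show that each integer interval $[a,a']\subseteq[\Lambda]$ contains at most $a'-a+1$ entire offers.

For the whole of $[\Lambda]$ this follows from the load. If $a>1$, a hop whose offer lies in $[a,a']$ has $a+D\le z(b)\le a'$. By (3) there are at most $a'-a+1$ such hops. The case $a'<\Lambda$ is symmetric, and the claim follows.

By (1), the wavelengths of consecutive hops now differ by at most $8u+1+2D=O(u)$. ■

## IV. A MATCHING LOWER BOUND

A nearly full fiber must spread its lightpaths evenly over the spectrum. We first force a bundle of any prescribed size to be spread evenly too. We then split a fixed set of lightpaths in two, again and again, faster than the converters can rebalance the parts.

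Fix integers $d\ge1$ and $s\ge0$ with
$$2^{72}d^3\le\Lambda,\qquad2^{72}d^2s\le\Lambda.\tag{4}$$
Put
$$L=\Lambda-s,\quad t=2^{40}d^2,\quad\tau=2^{13}t,\quad w=2^{16}\tau d=2^{69}d^3,$$
$$R=\lfloor\Lambda/(3w)\rfloor,\qquad n=Rt,\qquad\Delta=40Rd.$$
Then $R\ge1$, $\Lambda\le6Rw$, $s\le Rd$ and $n\le L$.

### A. Evenly spread bundles

A *test function* is a map $\psi:[\Lambda]\to[-1,1]$ with $|\psi(y+1)-\psi(y)|\le2\pi/w$ for all $y<\Lambda$. Write $\bar\psi$ for its average. Given an assignment $f$ under $I_d$, the *imbalance* of a set of hops is the sum of $\psi(f(b))-\bar\psi$ over the set. It has two properties.

- **(P1)** The hops of a fiber of load exactly $L$ have imbalance at most $2s\le2Rd$ in magnitude, since only $s$ wavelengths are missing.
- **(P2)** Replacing each of at most $\Lambda$ hops by its successor, or each by its predecessor, changes the imbalance by at most $2\pi d\Lambda/w\le38Rd$.

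*Lemma 4.1:* For every integer $0\le m\le L$ there is a network with lightpaths of load at most $L$, containing an *output bundle* of $m$ lightpaths that end on a common last fiber, with the following property. For every assignment under $I_d$ and every test function, the last hops of the bundle have imbalance at most $8\Delta$ in magnitude.

*Proof:* We obtain the bound $E_r=7\Delta+2^{1-r}\Lambda$ for all $m$, by induction on $r$. A large $r$ then gives the lemma. For $r=0$, take $m$ lightpaths on one fiber.

For the inductive step let $k=\min\{m,L-m\}$. Take an output bundle $X$ of size $L-2k$ with bound $E_{r-1}$. After its last fiber append three layers: a fiber $e_1$, two parallel fibers $e_2,e_2'$, and a fiber $e_3$. Prolong $X$ through $e_1,e_2,e_3$. Add three bundles of $k$ lightpaths each:
$$Y_1\text{ on }e_1,e_2',e_3;\qquad Y_2\text{ on }e_1,e_2;\qquad Y_3\text{ on }e_2,e_3.$$
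The fibers $e_1,e_2,e_3$ have load exactly $L$.

Let $x,y_1,y_2,y_3$ be the imbalances of the four bundles in the middle layer. By (P1) and (P2), each of
$$x+y_1+y_2,\qquad x+y_2+y_3,\qquad x+y_1+y_3$$
is at most $\Delta$ in magnitude. Hence $|x+2y_1|\le3\Delta$. By (P2) we also have $|x|\le E_{r-1}+2\Delta$. It follows that both $|y_1|$ and $|x+y_1|$ are at most $E_{r-1}/2+5\Delta/2$.

On $e_3$, therefore, both $Y_1$ and $X\cup Y_1$ have imbalance at most $E_{r-1}/2+7\Delta/2=E_r$ in magnitude. Their sizes are $k$ and $L-k$, and one of these is $m$. ■

### B. Random splitting

Call a matrix $A$ with $\tau$ rows *good* if
$$\tfrac1{32}\tau\|x\|_2\le\|Ax\|_1\le8\tau\|x\|_2\qquad\text{for all }x.$$
The next estimate is a standard fact about embedding $\ell_2$ in $\ell_1$ (see [14] for stronger results). We include the proof to fix constants.

*Lemma 4.2:* A $\tau\times q$ matrix of independent uniform signs, with $q\le4t$, is good with probability at least $1-e^{-36t}$.

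*Proof:* Take $1/4$-nets of the two unit spheres, each of size at most $9^\tau$. The operator norm of $A$ is at most twice the maximum of $y^TAx$ over the nets. By Hoeffding's inequality, the norm exceeds $8\sqrt\tau$ with probability at most $81^\tau e^{-8\tau}\le e^{-3\tau}$. Outside this event the upper inequality holds.

For a fixed unit vector $x$, each entry of $Ax$ has second moment $1$ and fourth moment at most $3$. By the Paley–Zygmund inequality, it has magnitude at least $1/2$ with probability at least $3/16$. By Hoeffding's inequality, at least $\tau/8$ entries do so, except with probability $e^{-\tau/128}=e^{-64t}$. When they do, $\|Ax\|_1\ge\tau/16$.

Take a union bound over a $1/256$-net of size at most $513^{4t}\le e^{25t}$. The upper inequality extends the estimate to every unit vector, with the bound $\tau/16-8\tau/256=\tau/32$. The total failure probability is at most $e^{-39t}+e^{-3\tau}\le e^{-36t}$. ■

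*Construction:* Form a chain of $R\tau$ *stages*, grouped into $R$ *blocks* of $\tau$ consecutive stages. Each stage has two parallel fibers, labeled $+1$ and $-1$. There are $n$ *core lightpaths* that traverse the whole chain. At stage $i$, lightpath $p$ takes the fiber labeled $\sigma_{i,p}$.

Bring each fiber of the chain up to load exactly $L$, using a private copy of a network from Lemma 4.1. The last fiber of the copy ends at the tail of the chain fiber, and the output bundle is prolonged through that one chain fiber. The resulting network is acyclic, with in-degrees at most four and out-degrees at most two.

It remains to choose the signs. An *itinerary* gives each core lightpath an index in $\{1,\dots,R+1\}$ for each block, such that its indices in consecutive blocks differ by at most one. There are at most $((R+1)3^R)^n\le9^{tR^2}$ itineraries.

Given an itinerary and $1\le m,k\le R$, let $P_{m,k}$ be the set of core lightpaths with index $k$ in block $m$. Let $A_{m,k}$ be the submatrix of $\sigma$ with rows in block $m$ and columns in $P_{m,k}$. Call the pair $(m,k)$ *bad* if $|P_{m,k}|\le4t$ and $A_{m,k}$ is not good.

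For a fixed itinerary these submatrices are disjoint. If the signs are independent and uniform, Lemma 4.2 shows that at least $R^2/4$ pairs are bad with probability at most $2^{R^2}e^{-9tR^2}$. Since $2\cdot9^te^{-9t}<1$, we can fix signs for which every itinerary has fewer than $R^2/4$ bad pairs.

*Theorem 4.3:* Under (4), the lightpaths just constructed have load $\Lambda-s$ and are not feasible under $I_d$.

*Proof:* Suppose that an assignment exists, and let $f_i(p)$ be the wavelength of core lightpath $p$ at stage $i$. By Lemma 4.1, (P1) and (P2), the core hops on any chain fiber have imbalance at most $9\Delta$ in magnitude. Adding and subtracting over the two fibers of stage $i$ gives, for every test function,
$$\Big|\sum_p\big(\psi(f_i(p))-\bar\psi\big)\Big|\le18\Delta,\qquad\Big|\sum_p\sigma_{i,p}\big(\psi(f_i(p))-\bar\psi\big)\Big|\le18\Delta.$$

For $1\le k\le R$, let *window* $k$ consist of the wavelengths $3(k-1)w+1,\dots,3kw$. Any remaining wavelengths form window $R+1$. For $k\le R$ define
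$$\chi_k(y)=\sin(2\pi y/w)\quad\text{for }(3k-2)w\le y\le(3k-1)w,$$
and $\chi_k(y)=0$ elsewhere. The average of $\chi_k$ is zero, and that of $\chi_k^2$ is $w/(2\Lambda)$. For all choices of signs, $\sum_k\pm\chi_k$ and $\sum_k\pm\chi_k^2$ are test functions. Hence at every stage
$$\sum_{k=1}^R\Big|\sum_p\chi_k(f_i(p))^2-\frac{nw}{2\Lambda}\Big|\le720Rd,\tag{5}$$
$$\sum_{k=1}^R\Big|\sum_p\sigma_{i,p}\,\chi_k(f_i(p))\Big|\le720Rd.\tag{6}$$

Record the window of each core lightpath at the first stage of each block. In $\tau$ steps a wavelength moves by at most $\tau d\le w$. So this record is an itinerary, and during block $m$ only the lightpaths of $P_{m,k}$ can have $\chi_k\ne0$.

We discard three kinds of pairs $(m,k)$, each numbering at most $R^2/4$:

- the bad pairs;
- the pairs with $|P_{m,k}|>4t$, which are few because $n=Rt$;
- the pairs with $\sum_p\chi_k(f_i(p))^2<t/25$ at the first stage $i$ of block $m$.

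For the third kind, note that $nw/(2\Lambda)\ge t/12$. So (5) allows at most $24\cdot720Rd/t\le R/4$ such pairs per block. At least $R^2/4$ pairs remain.

Consider a remaining pair and write $A=A_{m,k}$. Number the stages of its block $1,\dots,\tau$, and let $x_i=(\chi_k(f_i(p)))_{p\in P_{m,k}}$. Then $A$ is good, and
$$\|x_1\|_2\ge\sqrt t/5,\qquad\|x_{i+1}-x_i\|_2\le4\pi d\sqrt t/w.$$
The $k$th term of (6) at stage $i$ is $|(Ax_i)_i|$. By the triangle inequality,
$$\begin{aligned}\sum_{i=1}^\tau|(Ax_i)_i|&\ge\|Ax_1\|_1-\sum_{r=1}^{\tau-1}\|A(x_{r+1}-x_r)\|_1\\&\ge\tau\sqrt t\Big(\frac1{160}-\frac{32\pi\tau d}{w}\Big)\ \ge\ \frac{\tau\sqrt t}{256}\ =\ 4096\,\tau d.\end{aligned}$$
Summed over all $R\tau$ stages, the left side of (6) is therefore at least $1024R^2\tau d$. The right side sums to $720R^2\tau d$, a contradiction. ■

Parallel fibers are not essential. If every fiber is subdivided once, an assignment of range $d$ in the new network gives one of range $2d$ in the old network. So the bound also holds in simple directed graphs, with other constants.

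### C. The required range

*Theorem 4.4:* For integers $0\le s\le\Lambda-2$, the least range that supports load $\Lambda-s$ is
$$\Theta\big(\min\{\Lambda^{1/3},\sqrt{\Lambda/s}\}\big)$$
for both the ordered-interval and the circular rule. The implied constants are absolute.

*Proof:* By Section II-A we may consider $I_d$. The upper bound is Theorem 3.2. Let $\mu$ denote the minimum in the statement. If $\mu\ge2^{36}$, then $d=\lfloor2^{-36}\mu\rfloor$ satisfies (4), and Theorem 4.3 shows that the range must exceed $d$.

Otherwise it suffices to show that range zero does not support load two. Send $\Lambda+1$ lightpaths along a chain that has one stage for each pair of them. At that stage the pair shares a fiber, and the others use private parallel fibers. Without conversion, all $\Lambda+1$ lightpaths need distinct wavelengths. ■

## V. CONSTANT DEGREE WITH ARBITRARY CONVERSION RULES

The lower bound used the fact that conversion moves a lightpath only a short distance in the spectrum. Without this restriction, constant degree is enough. We first place the hops in a tree, then give them distinct auxiliary *slots*, and finally match the occupied slots to wavelengths. The use of expanders in converters comes from [7]. The tree placement is in the spirit of the universal graphs of Bhatt et al. [15].

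*Fact 5.1:* There is an absolute constant $K_0$ with the following property. For every power of two $m$, one can construct in time polynomial in $m$ a graph $G_m$ on $m$ vertices, with loops allowed and degree at most $K_0$, such that any vertex sets $X,Y$ with no edge between them satisfy
$$2^{10}|X||Y|\le(m-|X|)(m-|Y|).\tag{7}$$
The sets need not be disjoint.

This is the expander mixing lemma for a regular multigraph whose nontrivial normalized eigenvalues are at most $1/32$ in magnitude. For square $m$, take a fixed power of the Margulis–Gabber–Galil graph [16], [17, Section 8]. For twice a square, duplicate every vertex of that graph.

Assume for now that $\Lambda\ge2^{13}$. Choose $k\ge1$ so that $\beta=\Lambda/4^k$ lies in $[2^{11},2^{13})$. Let $T$ be the complete 4-ary tree whose leaves have height $0$ and whose root has height $k$.

### A. Placing hops in a tree

*Lemma 5.2:* Suppose that every fiber has load exactly $\Lambda$. In polynomial time we can place the hops at vertices of $T$ so that:

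(i) consecutive hops are at equal or adjacent vertices;

(ii) each fiber has at most $2^{j+14}$ hops at each vertex of height $j$;

(iii) each fiber has at least $2^8$ hops at each leaf.

*Proof:* We first choose the height of each hop. For each $h=1,\dots,k$, cut every lightpath into segments of $2^{h+3}$ hops and one shorter remainder, possibly empty. In each full segment we select one hop as an *$h$-peak*.

To do so, give each candidate hop a $0/1$ vector with coordinates $(e,j)$, for fibers $e$ and $1\le j\le h$. The coordinate is one if the candidate's lightpath has a hop on $e$ at distance exactly $h-j$ from the candidate. This vector has $\ell_1$-norm at most $2h$. Under uniform choices, the expected total in each coordinate is at most $2\Lambda/2^{h+3}$. Lemma 2.4(a) selects peaks for which each total is at most $\Lambda2^{-h-2}+8h$.

Define the height of a hop $b$ as the maximum of $0$ and the numbers $h-\operatorname{dist}(b,z)$, over all $h$ and all $h$-peaks $z$ of its lightpath. Consecutive heights differ by at most one. Let $n(e,j)$ be the number of hops of height $j$ on $e$. For $1\le j\le k$,
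$$n(e,j)\le\sum_{h=j}^k\big(\Lambda2^{-h-2}+8h\big)\le\Lambda2^{-j-1}+8k^2\le\tfrac34\Lambda2^{-j}.$$
The last step uses $\Lambda\ge2^{11}4^k$. Consequently $\Lambda/4\le n(e,0)\le\Lambda$.

An *$h$-run* is a maximal sequence of consecutive hops of height less than $h$. It contains no $h$-peak, and hence no full segment of length $2^{h+3}$ from the cutting above. So it has fewer than $2^{h+4}$ hops.

Start with all hops at the root. For $h=k,\dots,1$, move each $h$-run, as a whole, from its current vertex to one of the four children. This is possible because every $(h-1)$-run lies within an $h$-run. A hop of height $j$ stops at a vertex of height $j$. Two consecutive hops move together until one stops, and the other then moves at most once more. This proves (i).

In round $h$ we choose the children by Lemma 2.4(a). The vector of a choice counts, in coordinate $(e,j,v)$, the hops of height $j$ on $e$ that the choice sends to $v$. Its $\ell_1$-norm is less than $2^{h+4}$. So for each $e$ and $j<h$, every child receives a quarter of its parent's count, with error at most $2^{h+6}$.

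It follows by downward induction that, for $h\ge j$, the number of height-$j$ hops of $e$ that reach a given vertex of height $h$ is within $2^{h+8}$ of $n(e,j)4^{h-k}$. Indeed, the error at the root is zero, and $2^{h+8}/4+2^{h+6}=2^{h+7}$.

Taking $h=j$ gives at most $2^j(\beta+2^8)\le2^{j+14}$ hops, which is (ii). At a leaf it gives at least $\beta/4-2^8\ge2^8$ hops, which is (iii). ■

### B. The conversion rule

*Construction:* Give each vertex of $T$ of height $j$ a *pool* of $2^{j+15}$ slots, and put a copy of $G_{2^{j+15}}$ on that pool. Split the pool of each internal vertex into two equal halves. Join each half to the pool of each child by a bipartite copy of the expander of that size. That is, slot $x$ of the half is joined to slot $y$ of the child when $xy$ is an edge of the expander.

This *slot graph* has degree at most $7K_0$. By (7) it has the following property.

- **(P3)** Let $v,v'$ be equal or adjacent vertices of $T$. Any set with at least a quarter of the pool of $v$ is joined by an edge to any set with at least a quarter of the pool of $v'$.

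For a parent and a child, apply (7) to a half of the parent's pool in which the set has density at least $1/4$.

Let $m=4^k$. The pools of internal vertices hold fewer than $2^{15}m$ slots in total. We can therefore partition the slots into $m$ *groups* of size at most $2^{16}$, each containing one entire leaf pool. Partition the wavelengths into $m$ *bands* of size $\lfloor\beta\rfloor$ or $\lceil\beta\rceil$. *Link* every slot of group $i$ to every wavelength of band $i'$ whenever $ii'$ is an edge of $G_m$.

The rule $\Gamma_\Lambda$ joins two wavelengths if they are equal or are linked to adjacent slots. Its degree is at most $1+(2^{16}K_0)(7K_0)(2^{13}K_0)$. For $\Lambda<2^{13}$, let $\Gamma_\Lambda$ be full conversion.

*Theorem 5.3:* The rule $\Gamma_\Lambda$ depends only on $\Lambda$, has degree bounded by an absolute constant, and supports load $\Lambda$. The rule and an assignment can be computed in deterministic time polynomial in $\Lambda$ and the number of hops.

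*Proof:* We may assume that $\Lambda\ge2^{13}$. Discard unused fibers, add one-hop lightpaths until every fiber has load $\Lambda$, and apply Lemma 5.2.

We first give each hop a slot in the pool of its vertex. Hops on one fiber must get distinct slots, and consecutive hops must get adjacent slots. Treat the lightpaths one at a time, and let $b_1,b_2,\dots$ be the hops of the current one. Call a slot in the pool of $b_i$ *free* if no earlier lightpath uses it on the fiber of $b_i$. By (ii), at least half of that pool is free.

Let $Q_1$ be the set of free slots for $b_1$. Let $Q_{i+1}$ be the set of free slots for $b_{i+1}$ that have a neighbor in $Q_i$. Suppose that $Q_i$ is at least a quarter of its pool. By (P3), less than a quarter of the next pool has no neighbor in $Q_i$. So $Q_{i+1}$ is also at least a quarter of its pool. All the sets $Q_i$ are thus nonempty, and we choose the slots by tracing back from the last one. The lightpath cannot conflict with itself, since it repeats no fiber.

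Now fix a fiber. It occupies exactly $\Lambda$ slots, and by (iii) it occupies between $2^8$ and $2^{16}$ in each group. We claim that these slots can be matched to the $\Lambda$ wavelengths along links.

If not, some set of occupied slots violates Hall's condition. Let $X$ be the set of groups that it meets, and let $Y$ be the set of bands with no neighbor in $X$. Then the occupied slots in $X$ outnumber the wavelengths outside $Y$. Since both totals are $\Lambda$, the wavelengths in $Y$ also outnumber the occupied slots outside $X$. Thus
$$2^{16}|X|>2^{11}(m-|Y|),\qquad2^{13}|Y|>2^8(m-|X|).$$
The product of these inequalities contradicts (7).

Give each hop the wavelength matched to its slot on its fiber. Consecutive hops have adjacent slots, so their wavelengths are adjacent in $\Gamma_\Lambda$.

For the running time, padding multiplies the number of hops by at most $\Lambda$. Lemma 5.2 makes $2k=O(\log\Lambda)$ calls to Lemma 2.4(a), each of polynomial size. The slot graph has $O(\Lambda)$ edges, so choosing slots takes $O(\Lambda)$ steps per hop. The last phase is one bipartite matching per fiber. ■

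## VI. CONSEQUENCES FOR LEXICOGRAPHIC FAIRNESS

For given sessions, let $\mathrm{LEX}_d(\Lambda)$ be the optimal allocation vector under the ordered-interval or circular rule of range $d$. Let $\mathrm{LEX}_{\rm full}(\Lambda)$ be the optimal vector under full conversion. We write $\succeq$ and $\prec$ for lexicographic comparison.

*Corollary 6.1:* There are absolute constants $c,C>0$ such that the following hold.

(i) Under $\Gamma_\Lambda$, or with range $d\ge C\Lambda^{1/3}$, every instance has the same allocations as under full conversion. In particular it has the same LEX allocations, W-LEX allocations and maximum throughput.

(ii) If $d^2\ge C$, every instance satisfies
$$\mathrm{LEX}_d(\Lambda)\succeq\mathrm{LEX}_{\rm full}\big(\Lambda-\lceil C\Lambda/d^2\rceil\big).$$
Suppose also that the lightpaths of each session share one route. If full conversion with $\Lambda$ wavelengths can grant $x_i$ lightpaths to each session $i$, then range $d$ can grant $\lfloor(1-C/d^2)x_i\rfloor$ to each session $i$.

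(iii) If $1\le d\le c\Lambda^{1/3}$, some instance satisfies
$$\mathrm{LEX}_d(\Lambda)\prec\mathrm{LEX}_{\rm full}\big(\Lambda-\lfloor c\Lambda/d^2\rfloor\big).$$

*Proof:* Under full conversion with $L$ wavelengths, the allocations are exactly the subsets of load at most $L$. Part (i) follows from Theorems 3.2 and 5.3.

For (ii), apply Theorem 3.2 with $s=\lceil C\Lambda/d^2\rceil$ and $C\ge C_0^2$. The case $s=\Lambda$ is trivial. The scaled allocation has load at most $\lfloor(1-C/d^2)\Lambda\rfloor=\Lambda-s$, so it is feasible.

For (iii), take the instance of Theorem 4.3 for range $2d$ and $s=\lfloor c\Lambda/d^2\rfloor$. Condition (4) holds if $c$ is small. Make each lightpath its own session. Full conversion with $\Lambda-s$ wavelengths serves every session, whereas range $d$ with $\Lambda$ wavelengths leaves some session with nothing. ■

Part (i) removes wavelengths from the network-wide LEX problem and leaves only the fiber capacities. We do not claim that this remaining packing problem is easy in general topologies.

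## VII. CONCLUSIONS AND FUTURE WORK

We have determined, up to constant factors, how much conversion replaces full conversion when routes are fixed, assignment is offline and transmitters are tunable. Range $d$ loses a $\Theta(1/d^2)$ fraction of the spectrum in the worst case, until the loss vanishes at a range of order $\Lambda^{1/3}$. A suitably wired rule of constant degree loses nothing.

Three questions remain. The first is the least degree that supports load $\Lambda$ for all $\Lambda$. The second is a polynomial-time version of Theorem 3.2. The third is how few established lightpaths must be retuned to keep these guarantees as sessions arrive and depart.
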